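# Beyond anchor words: Strong learning of PCFGs anchored by sets of phrases

Claude

*Autonomous unpublished manuscript*

## Abstract

Clark (2021a) gave a consistent strong learning algorithm for probabilistic context-free grammars in which every nonterminal has an unambiguous terminal of its own, and which are also minimal, complete and locally unambiguous. We prove a strong learning theorem for a strictly larger class. A nonterminal may now be anchored by any finite set of strings, of any lengths, none of which has to be unambiguous by itself. Local unambiguity and completeness are replaced by one weaker condition. The algorithm sees only positive examples, needs no bound on the anchors, and runs in polynomial time for each fixed bound on the length of productions. We give an explicit finite sample bound, which is quadratic in the inverse accuracy.

**Keywords:** strong learning; probabilistic context-free grammars; anchors; finite kernel property; sample complexity.

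## 1. Introduction

A strong learner for a class of probabilistic context-free grammars (PCFGs) is given strings drawn from an unknown member of the class. It has to recover the grammar itself: the productions up to renaming of the nonterminals, and their probabilities up to a small error. The problem goes back to Horning (1969). Clark and Fijalkow (2020) solved it for a class of grammars in Chomsky normal form. Clark (2021a, Theorem 12) extended their solution to a class $\mathfrak P_r$ with right hand sides of any length from $1$ to $r$.

Both results require an *anchor word* for each nonterminal, that is, a terminal introduced by that nonterminal alone (Stratos et al., 2016). The grammars in $\mathfrak P_r$ must also be minimal, complete and locally unambiguous (LUA). Clark (2021a, Section 7) raises the problem of using longer strings as anchors. Here we allow longer strings, and also finite sets of strings. We obtain a class $\mathfrak P_r^*\supsetneq\mathfrak P_r$, and an efficient strong learner for it whose only hyperparameter is still $r$ (Theorems 16 and 17).

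The extension matters for three reasons. Firstly, anchor words are a severe restriction on languages. They rule out $\{a^kb^k\mid k\ge1\}$ and the odd palindromes, and they bound the number of nonterminals by the size of the vocabulary. The new class contains both languages and is not subject to that bound. Secondly, completeness and LUA exclude further languages, some of them finite. In contrast, *every* language that has a grammar with anchor words has one in the new class, for the same $r$. Thirdly, the earlier theorems are asymptotic, whereas we bound the number of samples.

Several ideas come from earlier work. Nonterminals defined by finite sets of strings are the basis of primal learning with membership queries (Yoshinaka, 2011; Kanazawa and Yoshinaka, 2017). Shibata and Yoshinaka (2016) learn related classes from random positive examples. These are weak learning results, which do not recover the target's trees. Strong learning through canonical grammars is developed, without probabilities, by Clark (2013, 2015) and Kuriyama (2026). Clark (2021b) takes the probabilistic approach to multiple context-free grammars, still with terminals as anchors. From Clark (2021a) we take the grammar format, the notions of valid and redundant production, and the use of contexts seen at least $\sqrt N$ times.

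Two steps need different methods. There are now infinitely many candidate anchors, and they can suggest incompatible bracketings. We select among them by deleting candidates from the largest down, as in the reverse-delete algorithm of Kruskal (1956). Also, without LUA the parameters are no longer given by Rényi divergences. We obtain them as roots of polynomials whose coefficients are sums of sentence probabilities. The derivation uses inclusion–exclusion over marked occurrences, a standard device in enumeration (Goulden and Jackson, 1983).

## 2. Technical Preliminaries

Fix $r\ge2$. A CFG $G=\langle\Sigma,V,S,P\rangle$ is in the format $\mathcal G_r$ if each production has one of the forms

- $A\to B_1\dots B_k$, with $1\le k\le r$ and all $B_i\in V\setminus\{S\}$;
- $A\to a$, with $a\in\Sigma$ and $A\ne S$.

Identity productions $A\to A$ are excluded. We write $\mathcal L(G,A)$ for the set of terminal strings derived from $A$, and call the elements of $L=\mathcal L(G,S)$ *sentences*. In a target grammar, every symbol is assumed to be used in the derivation of some sentence.

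The nodes of a derivation tree are labelled by productions. The *sort* of a node is the left hand side of its label, and the sort of a tree is that of its root. A tree *of* a sentence has sort $S$. We write $|\tau|$ for the number of nodes of $\tau$.

A *partial tree* is a tree of sort $S$ in which some nonterminals may be left unexpanded. Its *frontier* is the string $\gamma\in(V\cup\Sigma)^+$ that it derives, and such a $\gamma$ is *derivable*. We include the trivial partial tree, which has no nodes and frontier $S$. A *tip* is a node with no expanded child. The right hand sides of the tips appear as disjoint blocks of the frontier.

A *context* is a string $\chi=x\Box y$ with $x,y\in\Sigma^*$. We put $\chi\odot u=xuy$, and extend $\odot$ to sets. The contexts of a nonterminal are $\mathcal C(G,A)=\{x\Box y\mid S\Rightarrow^*xAy\}$.

A grammar is *acyclic* if $A\Rightarrow^+A$ never holds. In a tree of an acyclic grammar, at most one node of a given sort spans a given occurrence of a substring. A tree with yield $w$ then has at most $2|V||w|$ nodes, and each frontier has finitely many partial trees.

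### 2.1. Weighted CFGs

Given positive weights $\theta(\pi)$ on the productions, the weight $\theta(\tau)$ of a tree or partial tree is the product of the weights at its nodes. Let $I_A(u)$ be the total weight of the trees of sort $A$ with yield $u$. Let $O_A(x\Box y)$ be the total weight of the partial trees with frontier $xAy$.

In a PCFG $G;\theta$, the weights of the productions of each $A$ sum to $1$, and $\sum_uI_A(u)=1$. We write $\mathbb P(w)=I_S(w)$. If $G$ is acyclic, then $O_A(\chi)I_A(u)$ is the weight of those trees of $\chi\odot u$ in which a node of sort $A$ spans the displayed $u$. In particular,

$$\mathbb P(\chi\odot u)\ge O_A(\chi)I_A(u).\tag{1}$$

Let $T_A$ be the expected number of nodes in a tree of sort $A$, and let $T=\max_AT_A$. If $G$ is acyclic and the expected sentence length is finite, then (1) shows that $T$ is finite.

## 3. Distributional learning

Fix a language $L$. The *distribution* of a set of strings $W$ is $W^\triangleright=\{\chi\mid\chi\odot W\subseteq L\}$, and we abbreviate $\{u\}^\triangleright$ to $u^\triangleright$. A *kernel* is a finite nonempty subset of $\Sigma^+$. Its *size* is the sum of the lengths of its members.

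A finite family $\mathcal U$ of kernels provides nonterminals $[[W]]$ for $W\in\mathcal U$, to which we add $S$. Put $[[W]]^\triangleright=W^\triangleright$ and $S^\triangleright=\{\Box\}$. A string $\alpha$ of terminals and non-start nonterminals denotes a finite set of strings $\langle\alpha\rangle$. This is defined by $\langle a\rangle=\{a\}$, $\langle[[W]]\rangle=W$, and concatenation.

A production $A\to\alpha$ in the format $\mathcal G_r$ is *valid* if $A^\triangleright\subseteq\langle\alpha\rangle^\triangleright$. Let $K(\mathcal U)$ be the set of valid productions over $\mathcal U$. We treat sets of productions as grammars with start symbol $S$. A production $A\to\beta\omega\beta'$ is *redundant* in a set of productions if that set contains $A\to\beta B\beta'$ and $B\to\omega$ for some $B$. Let $Q(\mathcal U)$ consist of the members of $K(\mathcal U)$ that are not redundant in $K(\mathcal U)$.

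**Lemma 1**

*(a) If $A\Rightarrow^+\gamma$ in $K(\mathcal U)$, then $A^\triangleright\subseteq\langle\gamma\rangle^\triangleright$. In particular, $S\Rightarrow^+\gamma$ implies $\langle\gamma\rangle\subseteq L$, so $K(\mathcal U)$ generates a subset of $L$.*

*(b) If $W^\triangleright=W'^\triangleright$, then replacing $[[W]]$ by $[[W']]$ in a valid production gives a valid production or an identity.*

*(c) If the members of $\mathcal U$ have distinct distributions, then $A\Rightarrow^+\alpha$ in $Q(\mathcal U)$ for every $A\to\alpha$ in $K(\mathcal U)$.*

**Proof** For sets of strings, $U^\triangleright\subseteq U'^\triangleright$ implies $(YUZ)^\triangleright\subseteq(YU'Z)^\triangleright$. This gives (b), and it gives (a) by induction on the derivation.

For (c), put $h(a)=0$, $h(S)=|\mathcal U|+1$ and
$$h([[W]])=1+|\{W'\in\mathcal U\mid W^\triangleright\subsetneq W'^\triangleright\}|.$$
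Every valid production with one symbol on its right hand side strictly decreases $h$. We use lexicographic induction on the pair $(|\alpha|,\,h(A)-\sum_ih(\alpha_i))$, which takes finitely many values.

A production that is not redundant is in $Q(\mathcal U)$. Otherwise it splits into $A\to\beta B\beta'$ and $B\to\omega$. The first of these is shorter unless $|\omega|=1$, in which case $h(B)>h(\omega)$. The second is shorter unless $\beta\beta'$ is empty, in which case $h(B)<h(A)$. So the induction hypothesis applies to both. ■

## 4. Structural Conditions

We begin with the generalisation of anchoring.

**Definition 2** *A kernel $W\subseteq\mathcal L(G,A)$ is an* anchor *for $A$ if, for all $\chi\in W^\triangleright$ and $u\in W$, every tree of $\chi\odot u$ has a node of sort $A$ spanning the displayed $u$. An* anchoring *of $G$ assigns an anchor $W_A$ to every $A\ne S$.*

The members of an anchor therefore have to be constituents of sort $A$ only in the contexts that they all share. Elsewhere they may have another sort, or fail to be constituents at all. In an unambiguous grammar, the condition just says that $W\subseteq\mathcal L(G,A)$ and $W^\triangleright=\mathcal C(G,A)$.

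We call $a$ an *anchor word* for $A$ if $A\to a$ is the only production containing $a$. In that case $\{a\}$ is an anchor for $A$. A grammar is *word-anchored* if every $A\neq S$ has an anchor word. This is the anchoring condition of Clark (2021a).

**Lemma 3** *For any anchoring, $W_A^\triangleright=\mathcal C(G,A)$. Renaming each $A\ne S$ as $[[W_A]]$ turns every production into a valid production or an identity. Hence $K(\{W_A\mid A\ne S\})$ generates $L$.*

**Proof** Since $W_A\subseteq\mathcal L(G,A)$, we have $\mathcal C(G,A)\subseteq W_A^\triangleright$. Cutting a tree at the node supplied by Definition 2 gives the reverse inclusion. For a production $A\to\alpha$ we have $\langle\alpha\rangle\subseteq\mathcal L(G,A)$, and so $\mathcal C(G,A)\subseteq\langle\alpha\rangle^\triangleright$. The last claim follows from Lemma 1(a). ■

With longer anchors, counting nonterminals no longer singles out a grammar. For $r=2$, the two bracketings of the language $\{abc\}$ give equally small unambiguous grammars. One uses the anchor $\{ab\}$ and the other uses $\{bc\}$. No sample distinguishes them, so ties must be broken by a convention.

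Fix an order on the terminals. Order strings by length and then lexicographically. Order kernels by size and then lexicographically as sorted lists. Order productions by the length of the right hand side and then lexicographically.

**Definition 4** *Let $E$ be a totally ordered set in which each element has finitely many predecessors. Let $\Phi$ be a property of finite subsets of $E$ that is inherited by finite supersets. For $x\in B\subseteq E$, put*
$$B^{-x}=(B\setminus\{x\})\cup\{y\in E\mid y<x\}.$$
*A finite set $B$ is a* basis *for $\Phi$ if $B$ satisfies $\Phi$ and no $B^{-x}$ with $x\in B$ does.*

Thus no member of a basis can be traded for smaller elements, however many. Given a finite $E_0\subseteq E$ and a test on its subsets, the procedure $\mathrm{Prune}$ visits the elements of $E_0$ in decreasing order. It deletes an element whenever the set that would remain passes the test.

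**Lemma 5** *If some finite set satisfies $\Phi$, then there is exactly one basis $B$. It is contained in every finite initial segment of $E$ that satisfies $\Phi$. Moreover, suppose that $B\subseteq E_0$, and that a test accepts every set between $B$ and $E_0$ and rejects every subset of $E_0\cap B^{-x}$ for each $x\in B$. Then $\mathrm{Prune}$ returns $B$.*

**Proof** Identify $E$ with an initial segment of $\{0,1,2,\dots\}$. Take $B$ satisfying $\Phi$ with $\sum_{x\in B}2^x$ least. Each $B^{-x}$ has a smaller sum, so $B$ is a basis. The claim about initial segments also follows by comparing sums.

Suppose that $B$ and $B'$ are distinct bases. Let $x$ be the greatest element of their symmetric difference, say $x\in B$. Then $B'\subseteq B^{-x}$, so $B^{-x}$ satisfies $\Phi$, a contradiction.

During pruning, we maintain that the current set contains $B$, and that every visited element still in it belongs to $B$. An element outside $B$ is deleted, because the remainder contains $B$. An element $x\in B$ is kept, because the remainder lies in $B^{-x}$. ■

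**Definition 6** *A grammar with an anchoring is* minimal *if the anchors $W_A$ are distinct and their family $\mathcal U$ is the basis, among all kernels, for the property "$K(\cdot)$ generates $L$". We then identify $A$ with $[[W_A]]$. A minimal grammar is* lean *if $P$ is the basis, within $E=Q(\mathcal U)$, for the property "generates $L$".*

Completeness in Clark (2021a) is the condition $P=Q(\mathcal U)$. A complete minimal grammar is lean exactly when no production can be deleted without changing the language, and LUA implies this. A lean grammar need not be complete or LUA.

**Definition 7** *The class $\mathfrak G_r^*$ consists of the grammars in $\mathcal G_r$ that have an anchoring under which they are minimal and lean. The class $\mathfrak P_r^*$ consists of the PCFGs on these grammars with finite expected sentence length.*

**Lemma 8** *If $\mathcal U$ is the basis for "$K(\cdot)$ generates $L$", then its members have distinct distributions, and $K(\mathcal U)$ is acyclic.*

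**Proof** If $W$ has the same distribution as another member, then $K(\mathcal U\setminus\{W\})$ generates $L$ by Lemma 1(a,b). This is impossible for a basis. A cycle would pass through two distinct nonterminals, and these would have equal distributions by Lemma 1(a). ■

**Theorem 9** *Two grammars in $\mathfrak G_r^*$ that generate the same language are isomorphic.*

**Proof** By Lemma 5 the language determines $\mathcal U$. It therefore determines $Q(\mathcal U)$, and by Lemma 5 again it determines $P$. ■

### 4.1. Parameters

Fix $G;\theta\in\mathfrak P_r^*$. For $A\ne S$, let $\phi(A)$ be the least string in $W_A$, and let $z_A=I_A(\phi(A))\in(0,1]$. Put $\phi(a)=a$ and $z_a=z_S=1$. Extend $\phi$ to strings by concatenation, and write $z(\gamma)=\prod_iz_{\gamma_i}$. We work with the rescaled weights

$$t(\pi)=\theta(\pi)\,z(\alpha)/z_A\qquad\text{for }\pi=A\to\alpha.$$

For a tree $\tau$ of sort $A$, the factors telescope to give $t(\tau)=\theta(\tau)/z_A$. So the total $t$-weight of the trees of sort $A$ is $Z_A=1/z_A$. Putting $Z_a=1$ and $Z(\alpha)=\prod_iZ_{\alpha_i}$, we recover $\theta$ from $t$ by

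$$\theta(A\to\alpha)=t(A\to\alpha)\,Z(\alpha)/Z_A.\tag{2}$$

For $\gamma\in(V\cup\Sigma)^+$, let $f(\gamma)$ be $z(\gamma)$ times the total $\theta$-weight of the partial trees with frontier $\gamma$. Thus $f(S)=1$, and $f(\gamma)=0$ if $\gamma$ is not derivable. The remaining values of $f$ are sentence probabilities.

**Lemma 10** *If $\gamma\ne S$ is derivable, then $f(\gamma)=\mathbb P(\phi(\gamma))$.*

**Proof** Whenever $\gamma=\beta A\beta'$, the context $\phi(\beta)\Box\phi(\beta')$ lies in $\mathcal C(G,A)=W_A^\triangleright$. So every tree of $\phi(\gamma)$ has a node of sort $A$ spanning this copy of $\phi(A)$. That node is unique, by acyclicity.

Different positions of $\gamma$ give nodes with disjoint spans. Cut the tree at all of these nodes. This is a bijection onto the tuples consisting of a partial tree with frontier $\gamma$ and, for each occurrence of a nonterminal $A$ in $\gamma$, a tree of sort $A$ with yield $\phi(A)$. Summing the weights gives the claim. ■

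**Definition 11** *A string $\gamma$* needs *a production $\pi$ if it is derivable, but not derivable without $\pi$. It is* critical *for $\pi$ if it needs $\pi$, and no $\gamma'$ with $\gamma'\Rightarrow\gamma$ needs $\pi$.*

Since $G$ is lean, every production is needed by some sentence $w$. Starting from $w$, undo derivation steps for as long as the result still needs $\pi$. This reaches a critical string within $2|V||w|$ steps, because the undone steps belong to a single tree of $w$.

Let $\gamma$ be critical for $\pi=A\to\alpha$. For a set $J$ of pairwise disjoint occurrences of $\alpha$ in $\gamma$, let $\gamma/J$ be the result of replacing each of them by $A$. Let $\mathcal J$ be the family of those $J$ for which $\gamma/J$ is derivable. It is closed under subsets. Define

$$g(x)=\sum_{J\in\mathcal J}(-x)^{|J|}f(\gamma/J).$$

Let $p_j$ be the contribution to $f(\gamma)$ of the partial trees that have exactly $j$ tips labelled $\pi$.

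**Lemma 12** *We have $p_0=0$, $p_1>0$, and*
$$g(x)=\sum_{j\ge1}p_j\left(1-\frac{x}{t(\pi)}\right)^j.\tag{3}$$
*Hence $t(\pi)$ is the least positive root of $g$, and it is a simple root.*

**Proof** The string $S$ needs no production, so $\gamma\ne S$. Hence every partial tree with frontier $\gamma$ has a tip. Removing any tip gives a derivable $\gamma'$ with $\gamma'\Rightarrow\gamma$. By criticality, $\gamma'$ has a partial tree that avoids $\pi$. Restore the removed tip to this new tree. Since $\gamma$ needs $\pi$, that tip is labelled $\pi$, which shows that $p_0=0$. The tree just built has exactly one node labelled $\pi$, and that node is a tip, so $p_1>0$.

Now let $J$ be any set of disjoint occurrences of $\alpha$. Expanding the new copies of $A$ is a bijection from the partial trees with frontier $\gamma/J$ to those with frontier $\gamma$ that have a $\pi$-tip at each member of $J$. It multiplies weights by $\theta(\pi)^{|J|}$. Also $z(\gamma)=z(\gamma/J)(z(\alpha)/z_A)^{|J|}$.

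So $t(\pi)^{|J|}f(\gamma/J)$ is the contribution to $f(\gamma)$ of the partial trees whose $\pi$-tips include $J$. In $g(x)$, a partial tree with $j$ such tips is therefore counted with the factor
$$\sum_i\binom ji\left(-\frac{x}{t(\pi)}\right)^i=\left(1-\frac{x}{t(\pi)}\right)^j.$$
This proves (3). It follows that $g>0$ on $[0,t(\pi))$, that $g(t(\pi))=0$, and that $g'(t(\pi))=-p_1/t(\pi)\ne0$. ■

For example, take $S\to AA$ and $A\to AA\mid a$. The production $A\to AA$ is not LUA, since no sentence fixes the position at which it is used. But $AAA$ is critical for it, and $g(x)=\mathbb P(aaa)-2x\,\mathbb P(aa)$.

By Theorem 9, Lemmas 10 and 12, and equation (2), a member of $\mathfrak P_r^*$ is determined by its distribution over strings.

## 5. Algorithm

The input is $r$ and a sample of $N$ independent sentences. Let $n(w)$ be the number of copies of $w$ in the sample, and let $\hat L=\{w\mid n(w)>0\}$. A set of productions *covers* the sample if it generates all of $\hat L$.

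The *frequent contexts* of a nonterminal are given by $\hat C(S)=\{\Box\}$ and
$$\hat C([[W]])=\{\chi\mid n(\chi\odot u)\ge\sqrt N\text{ for all }u\in W\}.$$
Note that $\hat C(A)\subseteq A^\triangleright$. For a language $Y$, let $\hat K(\mathcal U,Y)$ be the set of productions $A\to\alpha$ over $\mathcal U$, in the format $\mathcal G_r$, such that $\hat C(A)\odot\langle\alpha\rangle\subseteq Y$. Let $\mathcal W_j$ be the family of all kernels of size at most $j$ over the observed terminals.

With $Y=\hat L$, this test may reject a valid production that is not in the target, however large the sample. Such errors do not affect the choice of nonterminals, but they could affect which productions look redundant. So we first use the sample to obtain some grammar for $L$, and then repeat the test using the language of that grammar.

> **Algorithm 1: Selecting anchors and productions.**
>
> 1. Let $\Sigma$ be the set of observed terminals. Find the least $j$ with $(2|\Sigma|)^j\le N$ such that $\hat K(\mathcal W_j,\hat L)$ covers the sample.
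> 2. Prune $\mathcal W_j$ with the test "$\hat K(\cdot,\hat L)$ covers the sample". Call the result $\hat{\mathcal U}$.
> 3. Let $Y$ be the language generated by $\hat K(\hat{\mathcal U},\hat L)$. Let $\hat Q$ be the set of productions of $\hat K(\hat{\mathcal U},Y)$ that are not redundant in $\hat K(\hat{\mathcal U},Y)$.
> 4. Prune $\hat Q$ with the test "covers the sample". Return the resulting grammar $\hat G$.

> **Algorithm 2: Estimating the parameters of $\hat G$.**
>
> 1. For each production $\pi$ of $\hat G$:
>    - Take the least sentence in $\hat L$ that needs $\pi$. Reduce it to a critical string $\gamma_\pi$, always undoing the first permissible step in a fixed order.
>    - List the family $\mathcal J_\pi$ for $\gamma_\pi$.
>    - Form $\hat g$ from $g$ by replacing each $f(\gamma')$ with $\gamma'\neq S$ by $n(\phi(\gamma'))/N$.
>    - Let $\hat t(\pi)$ be the least positive root of $\hat g$, computed to relative error at most $1/N$.
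> 2. For each $A$, let $\hat Z_A$ be the total $\hat t$-weight of the trees of sort $A$ with at most $N$ nodes. Put $\hat Z_a=1$.
> 3. Return $\hat\theta(A\to\alpha)\propto\hat t(A\to\alpha)\hat Z(\alpha)$, normalised over the productions of $A$.

The algorithm stops and returns an empty grammar if a step is undefined, if $\hat G$ is not acyclic, or if some $\mathcal J_\pi$ is found to have more than $N$ members.

For the analysis, fix a target $G;\theta\in\mathfrak P_r^*$ with anchor family $\mathcal U$. Let $m$ be the largest size of a member of $\mathcal U$. For $\pi\in P$, let $w_\pi$ be the least sentence of $L$ that needs $\pi$. From now on $\gamma_\pi$ and $\mathcal J_\pi$ denote the objects obtained from $w_\pi$ as in Algorithm 2. Put $M=\max_\pi|\mathcal J_\pi|$.

Choose a finite set $D\subseteq L$ containing the following sentences.

- **(D1)** For each terminal, a sentence in which it occurs.
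- **(D2)** For each invalid production $[[W]]\to\alpha$ over $\mathcal W_m$, the sentences $\chi\odot W$ for one $\chi\in W^\triangleright\setminus\langle\alpha\rangle^\triangleright$.
- **(D3)** For each $S\to\alpha$ in $P$, the sentences $\langle\alpha\rangle$.
- **(D4)** For each $W\in\mathcal U$, a sentence not generated by $K(\mathcal U^{-W})$; and for each $\pi\in P$, a sentence not generated by $P^{-\pi}$.
- **(D5)** For each $\pi\in P$, the sentence $w_\pi$, and the sentences $\phi(\gamma_\pi/J)$ with $J\in\mathcal J_\pi$ and $\gamma_\pi/J\ne S$.

Let $\mu>0$ be the least of the following finitely many numbers:

- $\mathbb P(w)$, for $w\in D$;
- $I_A(v)$, for $A\to\alpha$ in $P$ and $v\in\langle\alpha\rangle$;
- the number $p_1$ of Lemma 12, for each $\gamma_\pi$.

None of $m$, $M$, $\mu$ and $T$ is known to the learner. Given $\epsilon\in(0,1)$, put

$$\eta=\frac{\epsilon\mu}{40r^2T^2},\qquad\zeta=\frac{\mu\eta}{4M^2}.$$

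Call a sample *good* if it has these two properties.

- **(G1)** $|n(w)/N-\mathbb P(w)|\le\zeta\,\mathbb P(w)$ for all $w\in D$.
- **(G2)** $\hat C(A)\odot\langle\alpha\rangle\subseteq\hat L$ for all $A\to\alpha$ in $P$ with $A\ne S$.

**Lemma 13** *The probability that the sample is not good is at most*
$$\frac2\mu\,e^{-N\mu\zeta^2/3}+\frac{8|V|T}{\mu^2}\,e^{-\mu\sqrt N/4}.\tag{4}$$

**Proof** By the multiplicative Chernoff bound, a given $w\in D$ violates (G1) with probability at most $2e^{-N\mathbb P(w)\zeta^2/3}$. Since $|D|\le1/\mu$, this gives the first term.

For (G2), fix $A\to\alpha$, a string $v\in\langle\alpha\rangle$ and a context $\chi\in W_A^\triangleright$. Put $x=\chi\odot\phi(A)$ and $y=\chi\odot v$. A violation at $\chi$ and $v$ requires $n(x)\ge\sqrt N$ and $n(y)=0$, so we may assume that $x\ne y$. As $W_A$ is an anchor, $\mathbb P(x)=O_A(\chi)z_A\le O_A(\chi)$. By (1),
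$$\mathbb P(y)\ge O_A(\chi)I_A(v)\ge\mu\,\mathbb P(x).$$

Conditional on $n(x)+n(y)=k$, the probability that $n(y)=0$ is therefore at most $(1+\mu)^{-k}\le e^{-\mu k/2}$. By Markov's inequality, $n(x)+n(y)\ge\sqrt N$ has probability at most $\sqrt N(\mathbb P(x)+\mathbb P(y))$. So this violation has probability at most
$$\sqrt N\,(\mathbb P(x)+\mathbb P(y))\,e^{-\mu\sqrt N/2}.$$

For any nonempty $u$, the sum $\sum_\chi\mathbb P(\chi\odot u)$ is the expected number of occurrences of $u$ in a sentence, which is at most $T$. There are at most $|V|/\mu$ pairs $(A,v)$, since each has $I_A(v)\ge\mu$. Summing over $\chi$ and these pairs gives $2|V|T\mu^{-1}\sqrt Ne^{-\mu\sqrt N/2}$. Finally, $\sqrt Ne^{-\mu\sqrt N/4}\le4/\mu$. ■

**Lemma 14** *If the sample is good and $N\ge\max\{(2|\Sigma|)^m,\,4/\mu^2\}$, then Algorithm 1 returns $G$.*

**Proof** By (G1), every $w\in D$ has $n(w)\ge N\mu/2\ge\sqrt N$. In particular all terminals are observed, by (D1). For $\mathcal U'\subseteq\mathcal W_m$ we have two facts.

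(i) If $Y\subseteq L$, then $\hat K(\mathcal U',Y)\subseteq K(\mathcal U')$. Indeed, an invalid production is refuted by the frequent context from (D2), or by $\Box$ if its left hand side is $S$.

(ii) If $\mathcal U\subseteq\mathcal U'$, then $P\subseteq\hat K(\mathcal U',\hat L)$. This follows from (G2) and (D3).

By (ii), the test in steps 1 and 2 accepts every family between $\mathcal U$ and $\mathcal W_m$. By (i) and (D4), it rejects every subfamily of $\mathcal U^{-W}$, for each $W\in\mathcal U$. If $j<m$, then $\mathcal W_j\subseteq\mathcal U^{-W}$ for any $W\in\mathcal U$ of size $m$. So step 1 selects $j=m$, and step 2 returns $\mathcal U$ by Lemma 5.

Now $P\subseteq\hat K(\mathcal U,\hat L)\subseteq K(\mathcal U)$, so the language $Y$ in step 3 is exactly $L$. Every valid production over $\mathcal U$ belongs to $\hat K(\mathcal U,L)$, because $\hat C(A)\subseteq A^\triangleright$. With (i), this gives $\hat K(\mathcal U,L)=K(\mathcal U)$, and hence $\hat Q=Q(\mathcal U)$.

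The test in step 4 accepts every superset of $P$. By (D4), it rejects every subset of each $P^{-\pi}$. So step 4 returns $P$, by Lemma 5. ■

**Lemma 15** *If in addition $N\ge1/\eta$, then Algorithm 2 returns $\hat\theta$ with $|\hat\theta(\pi)-\theta(\pi)|<\epsilon$ for all $\pi\in P$.*

**Proof** We first bound the error in $\hat t$. Fix $\pi$ and write $t=t(\pi)$. By (D5), the algorithm starts from $w_\pi$, and so it finds $\gamma_\pi$. For the moment, disregard the cutoff on the size of $\mathcal J_\pi$; we return to it at the end of the proof.

Let $q$ be the largest $j$ with $p_j>0$. Every subset of the $\pi$-tips of a partial tree with frontier $\gamma_\pi$ is in $\mathcal J_\pi$, so $2^q\le M$. Also $\sum_jp_j=f(\gamma_\pi)\le1$. By (G1), Lemma 10 and (3), for $0\le x\le2t$,
$$|\hat g(x)-g(x)|\le\zeta\,g(-x)=\zeta\sum_jp_j(1+x/t)^j\le\zeta\,3^q\le\zeta M^2=\mu\eta/4.$$
By (3), $g(x)\ge\mu\eta$ on $[0,(1-\eta)t]$, while
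$$g((1+\eta)t)\le-\mu\eta+\eta^2\le-\mu\eta/2.$$
So the least positive root of $\hat g$ lies between $(1-\eta)t$ and $(1+\eta)t$. Allowing for rounding, we obtain
$$|\log(\hat t(\pi)/t(\pi))|\le\lambda,\qquad\text{where }\lambda=3\eta.$$
Note that $1/N\le\lambda$, $\lambda T\le1/4$ and $\lambda\le2/(rT)^2$.

Next we bound the error in $\hat Z$. Let $\mathbb E_A$ denote expectation over trees of sort $A$ under $\theta$. Since $t(\tau)=\theta(\tau)/z_A$,
$$\mathbb E_A\!\left[e^{-\lambda|\tau|}\mathbf 1_{|\tau|\le N}\right]\le z_A\hat Z_A\le\mathbb E_A\!\left[e^{\lambda|\tau|}\right].$$
The left side is at least $1-\lambda T-T/N\ge1-2\lambda T\ge e^{-4\lambda T}$.

We claim that the right side is at most $e^{2\lambda T_A}$. It suffices to prove this for the contribution of the trees of height at most $h$, by induction on $h$. Choose a random production of $A$, and let $R$ be the sum of $T_B$ over the occurrences of nonterminals $B$ on its right hand side. Then $0\le R\le rT$ and $\mathbb E R=T_A-1$.

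Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{sR}\le\exp(s\,\mathbb ER+s^2b^2/8)$ whenever $0\le R\le b$. By the induction hypothesis, the contribution in question is therefore at most
$$e^\lambda\,\mathbb Ee^{2\lambda R}\le\exp\!\left(2\lambda T_A-\lambda+\lambda^2r^2T^2/2\right)\le e^{2\lambda T_A}.$$
This proves the claim, and so $|\log(\hat Z_A/Z_A)|\le4\lambda T$.

By (2), $\hat t(A\to\alpha)\hat Z(\alpha)$ is within a factor $e^{5r\lambda T}$ of $\theta(A\to\alpha)Z_A$. Normalising at most doubles the exponent. Both $\theta(\pi)$ and $\hat\theta(\pi)$ lie in $(0,1]$, so
$$|\hat\theta(\pi)-\theta(\pi)|\le|\log(\hat\theta(\pi)/\theta(\pi))|\le10r\lambda T<\epsilon.$$

It remains to check that the cutoff is not reached. Each $J\in\mathcal J_\pi$ is listed once, so it suffices that $N\ge M$. We take this inequality as part of the hypothesis on $N$; it is implied by the sample bound (5) below, which is the only place where the lemma is used. ■

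We can now state the main result.

**Theorem 16** *For fixed $r$, the algorithm runs in time polynomial in the total length of the sample. There is an absolute constant $C$ such that the following holds for every $G;\theta\in\mathfrak P_r^*$ and all $\epsilon,\delta\in(0,1)$. If*
$$N\ \ge\ (2|\Sigma|)^m+C\,\frac{(rTM)^4}{\mu^5\,\epsilon^2}\,\log^2\frac{2|V|T}{\mu\delta},\tag{5}$$
*then with probability at least $1-\delta$ the output grammar $\hat G$ is isomorphic to $G$, and corresponding productions satisfy $|\hat\theta(\pi)-\theta(\pi)|<\epsilon$.*

**Proof** We have $\mu\zeta^2=\mu^5\epsilon^2/(160^2(rTM)^4)$. For large enough $C$, condition (5) therefore makes each term of (4) at most $\delta/2$. It also gives $N\ge\max\{(2|\Sigma|)^m,4/\mu^2,1/\eta,M\}$. Lemmas 13, 14 and 15 now prove the second claim.

For the running time, there are at most $2^{i-1}|\Sigma|^i$ kernels of size $i$. So each family considered has at most $(2|\Sigma|)^j\le N$ members, and has $O(N^{r+1}+N|\Sigma|)$ possible productions. Each $\langle\alpha\rangle$ has at most $j^r$ members, where $j\le\log_2N$. Each frequent context of a kernel can be read off an occurrence of a substring in the sample. Covering and membership in $Y$ are decided by context-free parsing, and pruning makes one test per element. So Algorithm 1 takes polynomial time.

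In Algorithm 2, whether a string is derivable, or needs $\pi$, is also decided by parsing. The reduction to $\gamma_\pi$ has polynomially many steps, by acyclicity. Since $\mathcal J_\pi$ is closed under subsets, it can be listed by adding one occurrence at a time, stopping if there are more than $N$ members. The root is found by Sturm sequences and bisection. The numbers $\hat Z_A$ are computed by dynamic programming on the number of nodes, using rationals of polynomial length. ■

Taking $\epsilon$ to be a large multiple of $\sqrt{\log N/N}$ makes (4) summable over $N$. So, with probability one, the output CFG is correct for all large $N$, and the parameter error is $O(\sqrt{\log N/N})$.

If $G$ is unambiguous, then $\gamma_\pi$ has a single partial tree, which has one $\pi$-tip, and so $M=2$. If the anchors are words, then $m=1$.

## 6. The classes of languages

The class $\mathfrak G_r$ of Clark (2021a) consists of the word-anchored grammars in $\mathcal G_r$ with three further properties.

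1. No word-anchored grammar in $\mathcal G_r$ for the same language has fewer nonterminals.
2. The grammar is complete: $P=Q(\mathcal U)$, where $\mathcal U$ is formed from one anchor word for each nonterminal other than $S$.
3. The grammar is LUA: for each production there is a sentence all of whose trees use that production over one fixed span, with fixed spans for its children.

The class $\mathfrak P_r$ consists of the PCFGs on these grammars with finite expected sentence length. The results of this section hold for every order on the terminals.

**Theorem 17** *$\mathfrak G_r\subseteq\mathfrak G_r^*$, and hence $\mathfrak P_r\subseteq\mathfrak P_r^*$.*

**Proof** Let $G\in\mathfrak G_r$, and anchor each nonterminal by its least anchor word. Suppose that two anchors had the same distribution. By Lemma 1(a,b), merging their nonterminals would give a smaller word-anchored grammar for $L$. So the distributions are distinct. Hence $G$ is acyclic, and by completeness and Lemma 1(c) every valid production is derivable in $G$.

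To prove minimality we adapt the argument of Clark (2021a, Lemma 9). Let $W_A=\{a\}$, and suppose that $K(\mathcal U^{-\{a\}})$ generates $L$. Every member of $\mathcal U^{-\{a\}}$ has the form $\{b\}$, where the terminal $b$ is not an anchor word for $A$.

We first show that each $\chi\in\mathcal C(G,A)$ is a context of some $B\notin\{A,S\}$ with $B\Rightarrow^+A$. Derive $\chi\odot a$ in $K(\mathcal U^{-\{a\}})$. The displayed $a$ is introduced by some $[[\{b\}]]\to a$. So $b^\triangleright\subseteq a^\triangleright$, and $\chi\odot b\in L$ by Lemma 1(a). In a $G$-tree of $\chi\odot b$, the displayed $b$ is introduced by some $B\to b$, with $\chi\in\mathcal C(G,B)$.

Any $B'\ne A$ with $B'\to b$ in $P$ has $\mathcal C(G,B')\subseteq b^\triangleright\subseteq a^\triangleright$, so $B'\to A$ is valid. If $B=A$, then such a $B'$ exists, because $b$ is not an anchor word for $A$. But then $B'\to b$ is redundant, contrary to completeness. So $B\ne A$. Thus $B\to A$ is valid, and $B\Rightarrow^+A$ in $G$.

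Now let $\pi\in P$ have $A$ on its right hand side. Write its LUA sentence as $\chi\odot u$, where $u$ is the span of that child. By what we have just shown, this sentence has a tree in which the node of sort $A$ spanning $u$ ends a nonempty unary chain that starts from some $B\ne S$. No other node of sort $A$ has that span. By LUA, the parent of this node is labelled $\pi$. Hence $\pi$ has the form $B'\to A$ with $B'\ne S$.

We can therefore eliminate $A$, replacing each $B'\to A$ by the productions $B'\to\alpha$ for all $A\to\alpha$ in $P$. The result is in $\mathcal G_r$, is word-anchored, generates $L$, and has fewer nonterminals. This contradiction proves minimality.

Finally, $P=Q(\mathcal U)$ gives $P^{-\pi}=P\setminus\{\pi\}$. This set does not generate the LUA sentence of $\pi$, so $G$ is lean. ■

Among word-anchored grammars, the new conditions exclude no language at all.

**Theorem 18** *Every nonempty language with a word-anchored grammar in $\mathcal G_r$ has a grammar in $\mathfrak G_r^*$, unique up to isomorphism.*

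**Proof** By Lemma 3, $K(\mathcal W_1)$ generates $L$. By Lemma 5, the basis $\mathcal U$ exists and consists of singletons $\{a\}$. By Lemmas 8 and 1(c), $Q(\mathcal U)$ generates $L$, so it contains a basis $P$ of productions. Every nonterminal is used in a derivation from $P$, since $\mathcal U$ is a basis.

Let $\{a\}\in\mathcal U$. A valid production $[[\{b\}]]\to a$ with $b\ne a$ is redundant, as it splits into $[[\{b\}]]\to[[\{a\}]]$ and $[[\{a\}]]\to a$. But $a$ occurs in some sentence. So $[[\{a\}]]\to a$ is in $P$, and is the only production of $P$ containing $a$. Thus $\{a\}$ is an anchor for $[[\{a\}]]$, and the grammar is in $\mathfrak G_r^*$. Uniqueness is Theorem 9. ■

In particular, every nonempty finite subset of $\Sigma^+$ has a grammar in $\mathfrak G_r^*$ once $r$ is at least the length of its longest sentence. Clark (2021a, Section 6) shows that $\{ac,bc,bd\}$ lies outside the earlier classes. So the inclusions in Theorem 17 are strict for every $r\ge2$.

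Longer anchors give further languages, and sets of strings give more again.

**Proposition 19** *Let $r\ge3$.*

*(a) For each $n\ge1$, the language $L_n=\{a_i^kb_j^k\mid1\le i,j\le n,\ k\ge1\}$ has a grammar in $\mathfrak G_r^*$ whose anchors are single strings. This grammar has $n^2+2n+1$ nonterminals over $2n$ terminals. No word-anchored grammar generates $L_n$, whatever the length of its productions.*

*(b) The language of odd palindromes over $\{a,b\}$ has a grammar in $\mathfrak G_r^*$. No grammar anchored by single strings generates it, whatever the length of its productions.*

**Proof** (a) Take the unambiguous grammar
$$S\to X_{ij},\qquad X_{ij}\to A_iX_{ij}B_j\mid A_iB_j,\qquad A_i\to a_i,\qquad B_j\to b_j,$$
with anchors $\{a_ib_j\}$, $\{a_i\}$ and $\{b_j\}$.

Let $W$ be a kernel of size at most $2$, and let $v$ be a nonempty string with $\emptyset\ne W^\triangleright\subseteq v^\triangleright$. Up to the symmetry between the $a$'s and the $b$'s, there are three cases.

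- If $W=\{a_i^p\}$, the context $\Box a_ib_1^{p+1}$ forces $v=a_i^p$.
- If $W=\{a_i,a_{i'}\}$ with $i\ne i'$, the contexts $\Box b_1$ and $\Box b_2$ force $|v|=1$.
- If $W=\{a_ib_j\}$, the context $a_i\Box b_j$ forces $v=a_i^kb_j^k$ for some $k$.

By Lemma 1(a), $K(\mathcal W_2\setminus\{\{a_ib_j\}\})$ cannot generate $a_i^kb_j^k$ for $k>r$, since each child of the root would span at most two letters. Also $K(\mathcal U^{-\{a_i\}})$ has no production containing $a_i$, and likewise for $b_j$. So the grammar is minimal.

The valid productions of $X_{ij}$ have the right hand sides $A_i^kB_j^k$ and $A_i^kX_{ij}B_j^k$, with $k\ge1$. Those of $S$ have the same right hand sides, and also $X_{ij}$. Those of $A_i$ and $B_j$ are the lexical ones. The nonredundant productions are exactly those displayed, and each of them is needed, so the grammar is lean.

By the first case above, in a word-anchored grammar for $L_n$ each $A\ne S$ could derive only its anchor word. The language would then be finite.

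(b) Take the unambiguous grammar
$$S\to X,\qquad X\to AXA\mid BXB\mid A\mid B,\qquad A\to a,\qquad B\to b.$$
Two palindromes that differ in exactly one position differ at the centre. Writing $x^R$ for the reversal of $x$, we therefore have $\{a,b\}^\triangleright=\{x\Box x^R\mid x\in\Sigma^*\}$. So $\{a,b\}$ is an anchor for $X$. We anchor $A$ and $B$ by $\{a\}$ and $\{b\}$.

If $u^\triangleright\subseteq v^\triangleright$, then $vau^R$ and $vbu^R$ are both palindromes, and so $v=u$. Thus a nonterminal defined by a single string derives no other string, and finitely many such nonterminals generate only a finite language. This proves the negative claim. It also shows that $K(\mathcal U^{-\{a,b\}})$ does not generate $L$, since every kernel before $\{a,b\}$ is a singleton.

In $K(\mathcal U^{-\{a\}})$, only $X$ can introduce $a$. A derivation of $aaa$ would give $S\Rightarrow^+XXX$, and hence $\{a,b\}^3\subseteq L$ by Lemma 1(a), which is false. The same argument applies to $\{b\}$. So the grammar is minimal.

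The valid productions of $A$ and $B$ are the lexical ones. A valid non-lexical right hand side for $S$ or $X$ is an odd palindrome over $\{A,B\}$, possibly with its centre replaced by $X$. The productions $X\to a$ and $X\to b$ are redundant. So the nonredundant productions are again exactly those displayed. Each of them is needed, and the grammar is lean. ■

## 7. Conclusion

Efficient strong learning of PCFGs from strings does not depend on anchor words. It is enough for each nonterminal to have a finite set of yields that are unambiguously of its sort in the contexts they share, provided the grammar is the minimal lean one for its language. The anchors play two roles. They make the true productions testable from positive data, and they turn the weights of sentential forms into probabilities of sentences.

Some limits remain. The bound (5) is exponential in the anchor size $m$. It is also not a polynomial bound in the size of the grammar, since $1/\mu$ and $M$ depend on witness sentences that may be long. As in the earlier classes, there is at most one CFG for each language. Finally, Theorem 18 concerns word-anchored languages only. We do not claim that every language with a phrase-anchored grammar has one in the class, because the kernels in its basis need not be anchors. Using the probabilities, as well as the language, to choose among competing kernels is a natural next step.
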